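\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{A Typical-Case Converse to the Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

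\begin{abstract}
The representer theorem says that $m$ atoms suffice to solve a convex problem with $m$ linear measurements. We bound from below the number of atoms that can occur in an irredundant representation of the solution, when the measurements are Gaussian, the data are fixed in advance, and the atoms form a compact symmetric semialgebraic submanifold of a sphere. For the Basis Pursuit for measures on $\TT^d$, with $d$ fixed and $m\le N^{1-\varepsilon}$ Gaussian combinations of $N\to\infty$ Fourier coefficients, some extreme point of the solution set has $(1-o(1))m$ Dirac masses with high probability. For the nuclear norm of symmetric tensors of order $p\ge3$ on $\RR^n$, with $1\ll m\ll n^2$, the minimal face of the solution has dimension $(\theta_p+o(1))m$ with high probability, where $\theta_p\in(0,1)$ is explicit and $\theta_3\approx0.377$. If moreover $m=O(n)$, the nuclear rank of the solution has the same asymptotics.
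\end{abstract}

\maketitle

Many regularizers used in inverse problems are norms $\|\cdot\|_K$ whose unit ball $K$ is the convex hull of a family of \emph{atoms}, such as spikes, rank-one matrices or rank-one tensors~\cite{CRPW}. Given a linear map $\Phi:V\to\RR^m$ and data $y\neq0$, one solves
\begin{equation}\label{eq:P}
 \min_{v\in V}\|v\|_K\quad\text{s.t.}\quad \Phi v=y. \tag{$\mathcal P$}
\end{equation}

There are two competing predictions for the number of atoms in a solution. The representer theorem gives the upper bound $m$. Counting parameters gives much less: if the atoms form a manifold of dimension $d$, each term carries $d+1$ unknowns, so $m$ equations should determine about $m/(d+1)$ terms. Duval~\cite[Sec.~4]{Duval} compares the two predictions on structured examples and finds that either one can be right.

This paper studies what happens when there is no special structure, that is, when $\Phi$ is Gaussian and independent of $y$. Informally, the share of the $m$ equations which is spent on the positions of the atoms is determined by how sharply the dual certificate peaks at those atoms. For spikes this share tends to $0$. For tensors it tends to a constant strictly between $0$ and $1$, so that both predictions fail.

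\section{Related works and main theorems}

\subsection{Counting atoms.}
The bound $m$ goes back, for measures, to Zuhovickii and to Fisher and Jerome~\cite{FJ}. It was extended to general regularizers in~\cite{Boyer,BC,Duval}. In the form of~\cite[Th.~1]{Duval}, it states that an extreme point of the solution set of~\eqref{eq:P} lies, after normalization, in a face of $K$ of dimension at most $m-1$.

For matrices, the rank of such a point is $O(\sqrt m)$ \cite{Barvinok,Pataki}. For nonnegative measures on the circle with low-pass measurements, the Carath\'eodory--Toeplitz theorem agrees with the parameter count. For signed measures, a Dirac comb found by Condat~\cite{Condat} and certified in~\cite{Duval} has $m-1$ atoms, but their relative positions are locked. Di~Dio and Kummer~\cite{dDK} construct moment sequences in many variables which need almost $m$ atoms. These lower bounds rely on specially chosen data.

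The closest work on random problems that we know of is that of Amelunxen and B\"urgisser~\cite{AB}, who express the distribution of the rank of the solution of a Gaussian semi-definite program through curvature measures. The links between Gaussian images of a convex set, its intrinsic volumes and the dimension of the face containing an estimator originate with Tsirelson~\cite{Tsirelson}. Poon and Peyr\'e~\cite{PP} show that the statistical degrees of freedom of off-the-grid estimators fall below the number of parameters. Our starting formula (Section~\ref{sec:law}) belongs to this circle of ideas. We use it to compare the problems with $m$ and $m-1$ measurements, which avoids evaluating any curvature measure.

\subsection{Main theorem.}\label{sec:setting}
Let $V=\RR^N$, with Euclidean norm $|\cdot|$. The set of atoms $M$ is a compact smooth semialgebraic submanifold of the unit sphere, without boundary, such that $M=-M$ and $\Span M=V$. We set
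\[
 K=\operatorname{conv}M,\qquad h(\eta)=\max_{x\in M}\ip{\eta}{x}.
\]
Throughout, $1\le m\le N$, the vector $y\ne0$ is deterministic, and $\Phi=G^\top$, where $G$ is an $N\times m$ matrix with independent standard Gaussian entries.

We check in Section~\ref{sec:law} that, almost surely, \eqref{eq:P} has a unique solution $v$ and, with $u=v/\|v\|_K$, the body $\Phi K$ has a unique outer unit normal $q$ at $\Phi u$. We call $\eta=Gq$ the \emph{certificate}. We also write
\[
 g=Gy/|y|,\qquad r=\min_{|q'|=1}h(Gq').
\]
Thus $g$ is a standard Gaussian vector and $r$ is the inradius of $\Phi K$.

A \emph{decomposition} of $u$ is a finitely supported probability measure on $M$ with barycenter $u$. It is \emph{irredundant} if its atoms are linearly independent. Let $k_{\min}$ and $k_{\max}$ be the least and the greatest number of atoms in an irredundant decomposition, and let $k-1$ be the dimension of the minimal face of $u$ in $K$. Then
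\[
 k_{\min}\le k_{\max}\le k\le m,
\]
the last inequality being the representer theorem.

Every decomposition is carried by the \emph{contact points}, namely the atoms $x$ with $\ip\eta x=h(\eta)$. At such a point, let $H_x\succeq0$ be minus the Hessian of $\ip{\eta}{\cdot}$ on $M$, an operator on $T_xM$. We call $x$ \emph{nondegenerate} if $H_x$ is invertible, and we then extend $H_x^{-1}$ by zero to $V$. We call $x$ \emph{$\tau$-regular} if moreover
\[
 \tr H_x^{-1}\le\tau\,h(\eta).
\]

\begin{theorem}\label{thm:main}
Let $\tau\ge0$, and let $\beta$ be the supremum, over the decompositions of $u$, of the total weight of the atoms which are not $\tau$-regular. Then, for every $r_0>0$,
\[
 \EE[m-k_{\max}]\le(m-1)\tau+m\,\PP(r<r_0)+\frac m{r_0}\,\EE[\beta\,h(g)].
\]
\end{theorem}

The dimension of $M$ does not appear in this bound. No assumption is made on the other contact points, which may be degenerate or form a continuum.

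\subsection{Spikes and tensors.}
Let $(e_i)_{i\le N}$, with $N=(2f_c+1)^d$, be an orthonormal basis of the real trigonometric polynomials on $\TT^d$ of degree at most $f_c$ in each variable. Set $\psi(t)=N^{-1/2}(e_i(t))_i$ and $M=\pm\psi(\TT^d)$. With $v=\int\psi\dd\mu$, Problem~\eqref{eq:P} becomes the Basis Pursuit for measures,
\begin{equation}\label{eq:bp}
 \min_\mu|\mu|(\TT^d)\quad\text{s.t.}\quad\int\varphi_i\dd\mu=y_i\quad(1\le i\le m),
\end{equation}
where the $\varphi_i$ are independent Gaussian trigonometric polynomials. The irredundant decompositions of $u$ give extreme points of its solution set.

\begin{theorem}\label{thm:spikes}
Fix $d\ge1$ and $\varepsilon_0>0$. Let $f_c\to\infty$ and $1\le m\le N^{1-\varepsilon_0}$. Then $k_{\max}/m\to1$ in probability. If $m\le2f_c$, which eventually holds when $d=1$, then almost surely \eqref{eq:bp} has a unique solution, and it has $k_{\max}$ Dirac masses.
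\end{theorem}

Now let $V$ be the space of real symmetric tensors of order $p\ge3$ on $\RR^n$, and let $M=\{\pm x^{\otimes p}:|x|=1\}$. Then $\|\cdot\|_K$ is the nuclear norm and $k_{\min}$ is the (symmetric) nuclear rank of the solution~\cite{FL}. Define
\begin{equation}\label{eq:theta}
 \theta_p=\frac{z}{p+z},\quad\text{where $z$ is the positive root of}\quad(1+z)\log(1+z)=z+\frac{z^2}p.
\end{equation}
For instance $\theta_3\approx0.377$ and $\theta_4\approx0.507$.

\begin{theorem}\label{thm:tensor}
Fix $p\ge3$, and let $n\to\infty$ with $1\le m=o(n^2)$.
\begin{enumerate}
\item If $m\to\infty$, then $k/m$ and $k_{\max}/m$ converge to $\theta_p$ in probability.
\item If $m=O(n)$, then $k_{\min}=k$ with probability tending to one.
\item If $m$ is fixed, then $k_{\min}-1$ converges in law to the binomial distribution with parameters $m-1$ and $\theta_p$.
\item In all cases, $k_{\min}/(m/n)\to\infty$ in probability.
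\end{enumerate}
\end{theorem}

\begin{rem}
Take $m$ proportional to $n$. The parameter count predicts a bounded number of rank-one terms. For matrices the solution has $O(\sqrt m)$ terms. For tensors of order three it has about $0.377\,m$ terms.
\end{rem}

\section{Proof of the main result}\label{sec:proof}

\subsection{Reminder on semialgebraic convex bodies.}
We use the standard stratification of semialgebraic sets~\cite{BCR}; see~\cite{BDL} for its use in convex programming. The orthogonal projection onto a subspace $L$ is denoted by $P_L$.

For $\eta\ne0$, let $F(\eta)$ be the face of $K$ exposed by $\eta$, and let $D=\Span(F(\eta)-F(\eta))$. Partition $V\setminus\{0\}$ into finitely many smooth semialgebraic manifolds $\Sigma$, invariant under positive scaling, on each of which $h$ is smooth and $\dim F$ is constant. If $\eta\in\Sigma$ and $u\in F(\eta)$, the function $h-\ip\cdot u$ is nonnegative and vanishes on the ray through $\eta$. Hence
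\begin{equation}\label{eq:first}
 P_{T_\eta\Sigma}\,u=\nabla_\Sigma h(\eta).
\end{equation}
In particular $D\perp T_\eta\Sigma$. We call $\Sigma$ \emph{essential} if $\dim F=\codim\Sigma$, so that $T_\eta\Sigma=D^\perp$.

On an essential stratum, let $A(u)$ be the Hessian at $\eta$ of the restriction of $h-\ip\cdot u$ to $\Sigma$. It is a positive semi-definite operator on $D^\perp$, with $A(u)\eta=0$. It depends affinely on $u\in F(\eta)$, and we extend it linearly to $\Span F(\eta)$.

\begin{lemma}\label{lem:hess}
For almost every $\eta$ in an essential stratum, each nondegenerate contact point $x$ satisfies $A(x)=P_{D^\perp}H_x^{-1}P_{D^\perp}$.
\end{lemma}

\begin{proof}
By the implicit function theorem, the nondegenerate local maxima of $\ip\eta\cdot$ on $M$ are covered by countably many smooth local branches $x(\eta)$. The value $c(\eta)=\ip\eta{x(\eta)}$ of a branch has gradient $x(\eta)$ and Hessian $H_{x(\eta)}^{-1}$. The restriction of $h-c$ to $\Sigma$ is smooth, so its gradient and its Hessian vanish at almost every point of its zero set. At such a point, write $h-\ip\cdot x=(h-c)+(c-\ip\cdot x)$.
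\end{proof}

\subsection{The law of the solution.}\label{sec:law}
By rotation invariance and homogeneity, we may replace $y$, in the rest of Section~\ref{sec:proof}, with a standard Gaussian vector independent of $G$.

For almost every $G$, the map $q\mapsto Gq$ is injective and its restriction to $\Sph^{m-1}$ is transverse to all the strata. Fix such a $G$. Let $Q_\Sigma=\{q\in\Sph^{m-1}:Gq\in\Sigma\}$, and let $B$ be the restriction of $G$ to $q^\perp$. Transversality means that $B^\top$ is injective on $(T_\eta\Sigma)^\perp$, where $\eta=Gq$. Hence $\Phi$ is injective on $\Span F(\eta)$, and the solution to~\eqref{eq:P} is unique.

The boundary of $\Phi K$ is the union of the images under $(q,u)\mapsto\Phi u$ of the semialgebraic sets $\{q\in Q_\Sigma,\ u\in F(Gq)\}$. These have dimension at most $m-1-\codim\Sigma+\dim F$. So the inessential strata and the relative boundaries of the faces contribute a null set. Moreover, a convex body has a unique normal at almost every boundary point. Thus almost every boundary point comes from exactly one pair $(q,u)$, the stratum is essential, and $k=1+\dim D$.

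We compute the Jacobian of this parametrization. The space $q^\perp$ is the orthogonal sum of $T_qQ_\Sigma$, of dimension $m-k$, and of $B^\top D$. Moving $u$ along $D$ moves $\Phi u$ along $B^\top D$; let $J$ be the Jacobian of $B^\top|_D$. If $q$ moves too, differentiating~\eqref{eq:first} gives $P_{D^\perp}\dot u=A(u)B\dot q$. The differential is therefore block triangular, with determinant $J\det\cA(u)$, where $\cA(u)$ is the compression of $B^\top A(u)B$ to $T_qQ_\Sigma$. The radial projection onto the sphere has Jacobian $h(\eta)/|\Phi u|^m$. Hence, given $G$, the law of $(q,u)$ is
\begin{equation}\label{eq:quenched}
 \frac1{|\Sph^{m-1}|}\,\frac{h(\eta)}{|\Phi u|^m}\,J\det\cA(u)\dd u\dd q,
 \qquad |\Phi u|^2=h(\eta)^2+|B^\top u|^2.
\end{equation}

Next we average over $G$. For fixed $q$, the vector $\eta$ and the matrix $B$ are independent and standard Gaussian. The Kac--Rice formula for the random manifold $Q_\Sigma$ (see~\cite[Ch.~6]{AW}) brings in the normal Jacobian of $P_DB$, which is again $J$. So, for any $\chi\ge0$ which depends only on $(\eta,u,BB^\top)$,
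\begin{equation}\label{eq:KR}
 \EE\chi=\sum_{\Sigma}\int_\Sigma\int_{F(\eta)}
 \EE_B\left[\frac{\chi\,h\,J^2\det\cA(u)}{(h^2+|B^\top u|^2)^{m/2}}\right]\dd u\ \phi(\eta)\dd\eta .
\end{equation}
Here $h=h(\eta)$, $\phi$ is the standard Gaussian density on $V$, and the sum runs over the essential strata with $k\le m$.

If $A=\sum_iw_iw_i^\top$ with $w_i\in D^\perp$, and $\cA$ is the corresponding compression, the Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
 J^2\det\cA=\sum_{|S|=m-k}\vol(w_S)^2\,\det\big(B^\top|_{D+\Span w_S}\big)^2,
\end{equation}
where $\vol(w_S)$ is the volume of the parallelepiped spanned by $(w_i)_{i\in S}$. For a subspace $L$ of dimension $m-1$, we therefore set
\[
 \omega_m(L)=\frac1{(m-1)!}\,\EE_B\left[\frac{h\,\det(B^\top|_L)^2}{(h^2+|B^\top u|^2)^{m/2}}\right].
\]
Let $(\lambda_i,\xi_i)$ be a measurable choice of eigenvalues and orthonormal eigenvectors of $A(u)$, and let $L_S=D+\Span(\xi_i)_{i\in S}$. By~\eqref{eq:KR} and~\eqref{eq:CB}, the measure
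\begin{equation}\label{eq:hat}
 (m-1)!\,\Big(\prod_{i\in S}\lambda_i\Big)\,\omega_m(L_S)\dd u\ \phi(\eta)\dd\eta,\qquad |S|=m-k,
\end{equation}
is a probability on triples $(\eta,u,L_S)$. Its marginal in $(\eta,u)$ is the law of the certificate and the normalized solution. We write $\widehat\EE_m$ for the expectation under~\eqref{eq:hat}, and $L$ for the random subspace $L_S$.

\begin{lemma}\label{lem:omega}
If $m\ge2$ and $L'$ is a hyperplane of $L$, then
\[
 1-\frac{2m|u|^2}{h^2}\le\frac{h\,\omega_m(L)}{\omega_{m-1}(L')}\le1.
\]
\end{lemma}

\begin{proof}
Let $c=|P_Lu|^2/|u|^2$, $s=|u|^2/h^2$ and $\xi=B^\top u/|u|$. Choose an orthonormal basis of $L$ in which all the vectors but one are orthogonal to $u$. It shows that
\[
 \EE\big[\det(B^\top|_L)^2\mid\xi\big]=(m-1)!\,\Big(1-c+\frac{c|\xi|^2}{m-1}\Big).
\]
Hence $\omega_m(L)=h^{1-m}\EE(1+sZ)^{-m/2}$, where the law of $Z$ is the mixture $(1-c)\chi^2_{m-1}+c\,\chi^2_{m+1}$. Define $c'$ and $Z'$ in the same way from $L'$. Since $c'\le c$, the variable $Z$ stochastically dominates $Z'$, which gives the upper bound.

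Conversely, $Z$ is dominated by $Z'+Y$, with $Y\sim\chi^2_3$ independent of $Z'$. Two decreasing functions of $Z'$ are positively correlated, so
\[
 \EE(1+sZ)^{-\frac m2}\ge\EE(1+sZ')^{-\frac{m-1}2}\ \EE(1+sZ')^{-\frac12}\ \EE(1+sY)^{-\frac m2}.
\]
The last two factors lie in $[0,1]$ and are at least $1-ms/2$ and $1-3ms/2$.
\end{proof}

\subsection{Splitting off the regular atoms.}\label{sec:split}
For later use we allow some freedom. We fix a semialgebraic condition on $(\eta,x)$ which implies that $x$ is a $\tau$-regular contact point, and we call \emph{selected} the atoms which satisfy it. From now on, $\beta$ refers to the weight of the unselected atoms. The selected atoms are isolated points of a semialgebraic set, so they are finite in number. We list them as $x_1,\dots,x_\nu$ in lexicographic order.

Let $\Gamma$ be the cone generated by $F(\eta)$. For $v_0=v\in\Gamma$, define successively
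\[
 b_i=\max\{t\ge0:v_{i-1}-tx_i\in\Gamma\},\qquad v_i=v_{i-1}-b_ix_i .
\]
Among the expressions $v=\sum b_ix_i+v_\nu$ with $b_i\ge0$ and $v_\nu\in\Gamma$, this one is characterized by the property that, for each $i$, the minimal face of $v_i$ in $\Gamma$ does not contain $x_i$. Let $k^\circ$ be the number of nonzero $b_i$, and let $a_i=b_i/\|v\|_K$. The characterization has three consequences.
\begin{enumerate}
\item[(a)] The remainder $v_\nu$ is a combination of unselected atoms, so $\|v_\nu\|_K\le\beta\|v\|_K$.
\item[(b)] Each $x_i$ lies outside the span of the minimal face of $v_i$. Writing $v_\nu$ with linearly independent atoms thus gives an irredundant decomposition, and $k^\circ\le k_{\max}$.
\item[(c)] Replacing a positive $b_i$ with another positive number changes none of the minimal faces. Hence $\{b_i>0\}$ is a union of half-lines $\{w+tx_i:t>0\}$, on which $b_i=t$.
\end{enumerate}

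Set $A^\circ=\sum_ia_iA(x_i)$, and let $\cA^\circ$ be its compression as above. Since $0\preceq A^\circ\preceq A(u)$, the matrix $X=\cA(u)^{-1}\cA^\circ$ has its eigenvalues in $[0,1]$. It is almost surely defined, by~\eqref{eq:quenched}. We set
\[
 j=\tr X\in[0,m-k],\qquad\Delta=m-k^\circ-j\in[0,m].
\]
One may think of $j$ as the number of equations spent on the positions of the selected atoms. We have
\begin{equation}\label{eq:sandwich}
 m-j-\Delta\le k_{\max}\le k\le m-j.
\end{equation}

\begin{lemma}\label{lem:stein}
For every $r_0>0$, one has $\EE\Delta\le m\,\PP(r<r_0)+\frac m{r_0}\EE[\beta h(g)]$.
\end{lemma}

\begin{proof}
Fix $G$. By~\eqref{eq:quenched} and polar coordinates, the conditional law of the solution $v$ given $q$ has a density on $\Gamma$ proportional to
\[
 \pi(v)=\det\cA(v)\,e^{-|\Phi v|^2/2}.
\]
This is a polynomial times a nondegenerate Gaussian. On each half-line in (c), the derivative of $t\,\pi(w+tx_i)$ has integral zero. By Fubini's theorem,
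\[
 \EE\big[\mathbf 1_{\{b_i>0\}}+b_i\,\partial_{x_i}\log\det\cA(v)-b_i\ip y{\Phi x_i}\bigm|G,q\big]=0.
\]
The middle terms add up to $j$. Summing over $i$ and using $\EE\ip y{\Phi v}=\EE|y|^2=m$, we obtain
\[
 \EE[\Delta\mid G]=\EE[\ip{Gy}{v_\nu}\mid G].
\]
By (a) and $\|v\|_K\le|y|/r$, we have $\ip{Gy}{v_\nu}\le\beta h(g)|y|^2/r$. As $|y|$ is independent of $y/|y|$, it follows that $\EE[\Delta\mid G]\le\frac mr\EE[\beta h(g)\mid G]$. On the event $\{r<r_0\}$, which depends only on $G$, we use $\Delta\le m$ instead.
\end{proof}

\subsection{Removing one measurement.}
For a triple $(\eta,u,L)$, define
\[
 T=\frac1{h}\sum_ia_i\tr\big(P_{L^\perp}H_{x_i}^{-1}\big)\in[0,\tau].
\]

\begin{lemma}\label{lem:remove}
If $m\ge2$, then for every function $\chi\ge0$,
\begin{equation}\label{eq:rec}
 \widehat\EE_{m-1}\Big[\chi(k)\,T\Big(1-\frac{2m|u|^2}{h^2}\Big)_+\Big]\le\frac{\EE[\chi(k)\,j]}{m-1}\le\widehat\EE_{m-1}[\chi(k)\,T].
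\end{equation}
Moreover, $\EE j^2\le m^2\tau^2+m\tau$.
\end{lemma}

\begin{proof}
Let $\sigma_l(X)$ be the $l$-th elementary symmetric function of the eigenvalues of $X$, with $1\le l\le m-1$. The coefficient of $t^l$ in $\det(\cA(u)+t\cA^\circ)$ is $\sigma_l(X)\det\cA(u)$. It vanishes when $\cA(u)$ is singular, because $\cA^\circ\preceq\cA(u)$.

Write $A^\circ=\sum_iw_iw_i^\top$ and apply~\eqref{eq:CB} to $\sum\lambda_i\xi_i\xi_i^\top+t\sum w_iw_i^\top$. A term of degree $l$ in $t$ uses a set $S$ of $m-l-k$ eigenvectors and a set $I$ of $l$ vectors $w_i$. Its squared volume is $\big(\prod_{i\in S}\lambda_i\big)\vol(P_{L_S^\perp}w_I)^2$. We insert this into~\eqref{eq:KR} and recognize the measure~\eqref{eq:hat} for $m-l$ measurements:
\[
 \EE[\chi(k)\sigma_l(X)]=\frac{(m-1)!}{(m-l-1)!}\,\widehat\EE_{m-l}\Big[\chi(k)\sum_{|I|=l}\vol(P_{L^\perp}w_I)^2\,\frac{\omega_m(L+\Span w_I)}{\omega_{m-l}(L)}\Big].
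\]
Since $D\subseteq L$, Lemma~\ref{lem:hess} gives $\sum_i|P_{L^\perp}w_i|^2=hT$. The case $l=1$ and Lemma~\ref{lem:omega} now give~\eqref{eq:rec}. For $l=2$, the squared volumes add up to at most $(hT)^2/2$, and the ratio is at most $h^{-2}$. Hence $2\EE\sigma_2(X)\le m^2\tau^2$, a bound which is trivial for $m=2$. Finally, $j^2=2\sigma_2(X)+\tr X^2\le2\sigma_2(X)+j$.
\end{proof}

\subsection{Conclusion of the proof of Theorem~\ref{thm:main}.}
Select all the $\tau$-regular atoms. By~\eqref{eq:sandwich}, $m-k_{\max}\le j+\Delta$. Lemma~\ref{lem:remove} gives $\EE j\le(m-1)\tau$ (for $m=1$, we have $j=0$), and Lemma~\ref{lem:stein} bounds $\EE\Delta$. \qed

\section{Nearly round projections}\label{sec:round}

In both applications $\Phi K$ is close to a ball in most directions, and this lets us control $\beta$. We take $y=\mathbf e_1$, the first basis vector of $\RR^m$, so that $G=(g\,|\,G')$. Then $u$ maximizes $\ip g\cdot$ on $K\cap\ker G'^\top$.

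We consider a sequence of problems and of numbers $R\to\infty$ such that, $\gamma$ being the standard Gaussian measure on $V$,
\begin{gather}
 \gamma\{h\le(1+\varepsilon)R\}\ge e^{-o(m)}\quad\text{for every }\varepsilon>0,\tag{A1}\label{A1}\\
 \max_{w\in K}\big(\ip gw-\sqrt m\,|w|\big)\ge(1-o_P(1))R.\tag{A2}\label{A2}
\end{gather}
The symbols $o_P$ and $O_P$ denote smallness and boundedness in probability, and ``w.h.p.'' means with probability tending to one.

\subsection{Reminder on Gaussian inequalities.}
By Gaussian concentration~\cite{Ledoux}, every closed set $\cD$ satisfies
\begin{equation}\label{eq:iso}
 \PP\Big(\dist(g,\cD)>\sqrt{2\log(1/\gamma(\cD))}+t\Big)\le e^{-t^2/2}.
\end{equation}
We also use Gordon's inequality~\cite{Gordon}, in the form given in~\cite{TOH}. If $a$ and $b$ range over compact sets, $f$ is continuous, and $Z,\xi,\xi'$ are a standard Gaussian matrix and two independent standard Gaussian vectors, then
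\begin{multline*}
 \PP\Big(\min_a\max_b\,[\ip{Za}b+f(a,b)]<c\Big)\\
 \le2\,\PP\Big(\min_a\max_b\,\big[|a|\ip{\xi'}b+|b|\ip\xi a+f(a,b)\big]\le c\Big).
\end{multline*}

\subsection{The solution and the certificate.}
\begin{lemma}\label{lem:round}
Under \eqref{A1} and \eqref{A2}, the quantities $r$, $h(\eta)$ and $\ip gu$ are all $(1+o_P(1))R$, and $\sqrt m\,|u|=o_P(R)$. Moreover,
\begin{equation}\label{eq:split}
 \eta=g+\zeta_0+\zeta_1,\qquad\text{with}\quad h(\zeta_0)=o_P(R),\quad|\zeta_1|=o_P(\sqrt m).
\end{equation}
\end{lemma}

\begin{proof}
Recall that $K$ lies in the unit ball, and that a standard Gaussian vector $\xi$ in $\RR^m$ or $\RR^{m-1}$ has norm $\sqrt m+O_P(1)$. Gordon's inequality compares $r=\min_q\max_{w\in K}\ip{Gq}w$ with $\max_{w\in K}(\ip{\xi'}w-|\xi||w|)$. Hence $r\ge(1-o_P(1))R$ by~\eqref{A2}. Since $\Phi u=\ip gu\mathbf e_1$,
\begin{equation}\label{eq:chain}
 r\le h(\eta)=q_1\ip gu\le\ip gu.
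\end{equation}
On the other hand, \eqref{A1} and~\eqref{eq:iso} give, uniformly in $w\in K$,
\begin{equation}\label{eq:upper}
 \ip gw\le(1+o_P(1))R+o(\sqrt m)\,|w|.
\end{equation}

Fix $\varepsilon>0$ and let $K_\varepsilon=\{w\in K:\sqrt m|w|\ge\varepsilon R\}$. If this set is nonempty, then $m$ is large. If it contains $u$, then
\[
 \ip gu\le\max_{w\in K_\varepsilon}\min_{|b|=\varepsilon}\ip{g+G'b}w.
\]
Conditionally on $g$, Gordon's inequality (with the signs reversed) bounds the upper tail of the right-hand side by twice that of
\[
 \max_{w\in K_\varepsilon}\big(\ip{g+\varepsilon\xi'}w-\varepsilon|\xi||w|\big)\le\big(\sqrt{1+\varepsilon^2}-\varepsilon^2+o_P(1)\big)R.
\]
Here we applied~\eqref{eq:upper} to $(g+\varepsilon\xi')/\sqrt{1+\varepsilon^2}$. Since $\sqrt{1+\varepsilon^2}-\varepsilon^2<1$, \eqref{eq:chain} shows that $u\notin K_\varepsilon$ w.h.p. So $\sqrt m|u|=o_P(R)$. Now \eqref{eq:chain} and~\eqref{eq:upper} give the first claim, as well as $|q-\mathbf e_1|=o_P(1)$.

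Finally, apply~\eqref{eq:iso} with $\cD=\{h\le2R\}$ to the vectors $Gq'$, where $q'$ runs over a $\frac12$-net of $\Sph^{m-1}$ with at most $5^m$ points. They all lie in the sum of $\cD$ and a Euclidean ball of radius $O_P(\sqrt m)$. That sum is convex and symmetric, so $G\Sph^{m-1}$ lies in twice that sum. As $\eta-g=G(q-\mathbf e_1)$, we obtain~\eqref{eq:split}.
\end{proof}

\subsection{Sets of atoms which carry no weight.}
\begin{lemma}\label{lem:avoid}
Assume \eqref{A1} and \eqref{A2}, and fix $c>0$. Let $\cC$ be a deterministic family of $e^{O(m)}$ subsets of $M$. Assume that for each $\varepsilon>0$, uniformly in $C\in\cC$, the set
\[
 \cD_C=\Big\{\zeta:\ h(\zeta)\le(1+\varepsilon)R,\ \ \sup_{x\in C}\ip\zeta x\le(1-c)R\Big\}
\]
has Gaussian measure at least $e^{-O(m)}$. Then the supremum of $\mu(C)$, over $C\in\cC$ and the decompositions $\mu$ of $u$, is $o_P(1)$.
\end{lemma}

\begin{proof}
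By~\eqref{eq:iso} and a union bound, $\max_C\dist(g,\cD_C)=O_P(\sqrt m)$. Replacing $g$ with its projection onto $\cD_C$, we get, for all $C$ and $\mu$,
\[
 \ip gu\le(1+\varepsilon)R-c\,\mu(C)R+O_P(\sqrt m)\,|u|.
\]
By Lemma~\ref{lem:round}, $c\,\mu(C)\le\varepsilon+o_P(1)$ uniformly, and $\varepsilon$ is arbitrary.
\end{proof}

\section{The Basis Pursuit for measures}

We prove Theorem~\ref{thm:spikes}. We identify $\zeta\in V$ with the function $\zeta(t)=\ip\zeta{\psi(t)}$, so that $h(\zeta)=\|\zeta\|_\infty$. We set $R=\sqrt{2\log(N/m)}$. Constants may depend on $d$.

\subsection{Estimates on cells.}
We have $\ip{\partial_i\psi}{\partial_l\psi}=\ell\,\delta_{il}$, where $\ell$ is of order $f_c^2$. Set $\cL\zeta=\ell^{-1}\nabla^2\zeta+\zeta I$. At a contact point $x=\pm\psi(t)$,
\begin{equation}\label{eq:Hspike}
 H_x=h(\eta)I\mp\cL\eta(t).
\end{equation}
Bernstein's inequality gives $\|\cL\zeta(t)\|\le Ch(\zeta)$. The Gaussian matrix $\cL g(t)$ is uncorrelated with $g(t)$, and its entries have bounded variance.

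Cut $\TT^d$ into $N$ cubic cells of side $1/(2f_c+1)$. The Sobolev embedding on each rescaled cell and Parseval's identity give
\begin{equation}\label{eq:PPol}
 \sum_{\text{cells}}\ \sup_{\text{cell}}\,(|\zeta|+\|\cL\zeta\|)^2\le C|\zeta|^2.
\end{equation}
By stationarity, the supremum of $|g|+\|\cL g\|$ on one cell has bounded expectation.

For $0\le\kappa\le1$, the supremum of $|g|+\kappa\|\cL g\|$ on a cell is a supremum of centered Gaussian variables with variance at most $1+C_0\kappa^2$. Let $\varrho>\sqrt{1+C_0\kappa^2}$ be fixed. By concentration, this supremum exceeds $\varrho R$ with probability $o(m/N)$. The Gaussian correlation inequality~\cite{Royen} states that $\gamma(\cD\cap\cD')\ge\gamma(\cD)\gamma(\cD')$ for symmetric convex sets. Applied to the $N$ cells, it yields
\begin{equation}\label{eq:smallball}
 \gamma\big\{\zeta:\ |\zeta|+\kappa\|\cL\zeta\|\le\varrho R\ \text{ on }\TT^d\big\}\ge e^{-o(m)}.
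\end{equation}
For $\kappa=0$, this is~\eqref{A1}.

The vectors $\psi(t)$ at the centers of the cells form an orthonormal basis. The $m$ largest of the corresponding $N$ independent values $g(t)$ are at least $(1-o_P(1))R$. The average $w$ of those $m$ atoms has $\sqrt m|w|=1$, which proves~\eqref{A2}.

\subsection{Proof of Theorem~\ref{thm:spikes}.}
Fix a small $\kappa>0$, and take $\varrho=1+C_0\kappa^2$. By \eqref{eq:iso}, \eqref{eq:split} and~\eqref{eq:smallball}, we can write $\eta=g_0+\zeta_0+\zeta$ with
\[
 |g_0|+\kappa\|\cL g_0\|\le\varrho R,\qquad h(\zeta_0)=o_P(R),\qquad|\zeta|=O_P(\sqrt m).
\]
Call a cell exceptional if $|\zeta|+\|\cL\zeta\|$ exceeds $\kappa^2R/2$ somewhere on it. By~\eqref{eq:PPol}, there are $O_P(m/R^2)$ such cells.

W.h.p., every contact point outside these cells satisfies $|g_0(t)|\ge(1-\kappa^2)R$, hence $\|\cL g_0(t)\|\le(C_0+1)\kappa R$. For $\kappa$ small enough it follows that $\|\cL\eta(t)\|\le R/3$, and $H_x\succeq(R/2)I$ by~\eqref{eq:Hspike}. These contact points are thus $\tau$-regular with $\tau=5d/R^2\to0$.

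For fixed $\Lambda$, there are at most $(eN/s)^s=e^{O(m)}$ unions of at most $s=\Lambda m/R^2$ cells. By the correlation inequality again, the corresponding sets of atoms satisfy the assumption of Lemma~\ref{lem:avoid} with $c=1/2$. Hence $\beta=o_P(1)$. Since $\EE h(g)^2=O(\log N)=O(R^2)$, Theorem~\ref{thm:main} with $r_0=R/2$ gives $\EE[m-k_{\max}]=o(m)$.

Finally, the vectors $\psi(t)$ at any $2f_c+1$ distinct points are linearly independent, by Lagrange interpolation. The contact points span a space of dimension $k\le m$. If $m\le2f_c$, they are therefore linearly independent, and the solution to~\eqref{eq:bp} is unique. \qed

\section{Is the bound attained? The tensor nuclear norm}

We prove Theorem~\ref{thm:tensor}. It shows that the term $(m-1)\tau$ of Theorem~\ref{thm:main} can give the exact asymptotic loss.

\subsection{The landscape of a Gaussian tensor.}
We view $\zeta\in V$ as a symmetric multilinear form $\zeta[\cdot,\dots,\cdot]$, and we write $\zeta(x)=\zeta[x,\dots,x]$. By a theorem of Banach~\cite{Banach}, $h(\zeta)$ is also the maximum of $|\zeta[w_1,\dots,w_p]|$ over unit vectors. The map $w\mapsto\sqrt p\operatorname{Sym}(x^{\otimes(p-1)}\otimes w)$ is an isometry from $x^\perp$ onto the tangent space $\mathcal T_x$ to $M$ at $\pm x^{\otimes p}$. In these coordinates, the operator $H$ at a contact point $\pm x^{\otimes p}$ is $H(\pm\eta,x)$, where
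\[
 H(\zeta,x)=\zeta(x)I-(p-1)\,\zeta[x,\dots,x,\cdot,\cdot]\big|_{x^\perp}.
\]

The function $g(x)$ is the Hamiltonian of the spherical $p$-spin model. With $z$ as in~\eqref{eq:theta}, set
\[
 E_0=\frac{p+z}{\sqrt{p(1+z)}},\qquad R=E_0\sqrt n,\qquad\tau_p=1-\theta_p.
\]
The following proposition is derived from~\cite{ABC,Subag} in Appendix~\ref{sec:app}. It applies to $-g$ as well.

\begin{proposition}\label{prop:land}
One has $h(g)/R\to1$ in $L^2$, and \eqref{A1}, \eqref{A2} hold if $m=o(n^2)$. Moreover, there is $c_0>0$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that, given deterministic subspaces $U\subseteq\RR^n$ of dimension $o(n)$, w.h.p.\ every unit vector $x$ with $g(x)\ge(1-\delta)R$ satisfies
\begin{equation}\label{eq:land}
 H(g,x)\succeq2c_0R\,I,\qquad|\tr H(g,x)^{-1}-\tau_pR|\le\varepsilon R,\qquad|P_Ux|<\varepsilon.
\end{equation}
\end{proposition}

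\subsection{The atoms are spread out.}
We regard a decomposition $\mu$ of $u$ as a measure in the variable $x\in\Sph^{n-1}$, defined up to sign.

\begin{lemma}\label{lem:spread}
Let $m=o(n^2)$. For every fixed $\Lambda$, uniformly over the decompositions $\mu$ of $u$, the subspaces $U\subseteq\RR^n$ with $\dim U\le\Lambda m/n$, and the subspaces $L\subseteq V$ with $\dim L\le m$,
\[
 \int|P_Ux|^2\dd\mu=o_P(1)\qquad\text{and}\qquad\int\tr(P_LP_{\mathcal T_x})\dd\mu=o_P(n).
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and let $s=\lfloor\Lambda m/n\rfloor=o(n)$. The orthogonal projections of rank $s$ have an $\varepsilon$-net in operator norm with $(C/\varepsilon)^{ns}=e^{O(m)}$ elements. For $P_U$ in the net, let $C_U=\{\pm x^{\otimes p}:|P_Ux|\ge\varepsilon\}$. By Proposition~\ref{prop:land} and rotation invariance, Lemma~\ref{lem:avoid} applies to these sets with $c=\delta$. So $\mu\{|P_Ux|\ge2\varepsilon\}=o_P(1)$ uniformly over all $U$, which gives the first estimate.

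For the second one, view $L$ inside $(\RR^n)^{\otimes p}$. Define $Q\succeq0$ on $\RR^n$ by $\ip{Qx}x=\sum_b|P_L(x\otimes b)|^2$, where $b$ runs over an orthonormal basis of $(\RR^n)^{\otimes(p-1)}$. Then $\tr Q\le m$. The spectral subspace $U$ of $Q$ for the eigenvalues above $\varepsilon n$ thus has dimension at most $m/(\varepsilon n)$. Let $(w_i)$ be an orthonormal basis of $x^\perp$. Splitting the first factor $x$ along $U$ and $U^\perp$, we get
\[
 \tr(P_LP_{\mathcal T_x})=p\sum_i\big|P_L(x\otimes x^{\otimes(p-2)}\otimes w_i)\big|^2\le2pn|P_Ux|^2+2p\varepsilon n.
\]
We conclude with the first estimate, since $\varepsilon$ is arbitrary.
\end{proof}

\subsection{The curvature at the atoms.}
Fix $\varepsilon\in(0,\tau_p)$. We select, in the sense of Section~\ref{sec:split}, the contact points at which
\[
 H\succeq c_0h(\eta)I\qquad\text{and}\qquad|\tr H^{-1}-\tau_ph(\eta)|\le\varepsilon h(\eta).
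\]
They are $\tau$-regular with $\tau=\tau_p+\varepsilon$.

\begin{lemma}\label{lem:beta}
If $m=o(n^2)$, then $\beta=o_P(1)$. If $m=O(n)$, then w.h.p.\ all the contact points are selected.
\end{lemma}

\begin{proof}
Consider~\eqref{eq:split}. W.h.p.\ $h(\zeta_1)\le h(\eta)+h(g)+h(\zeta_0)\le3R$. The map $x\mapsto\zeta_1[x,\cdot,\dots,\cdot]$ has Hilbert--Schmidt norm $|\zeta_1|$. Let $U$ be the span of its singular vectors with singular value above $|\zeta_1|\sqrt{n/m}=o_P(R)$. Then $\dim U\le m/n$ and, for all unit vectors,
\[
 |(\eta-g)[x,w_2,\dots,w_p]|\le3R\,|P_Ux|+o_P(R).
\]
Since $p\ge3$, both $\zeta(x)$ and $H(\zeta,x)$ involve $\zeta$ only through $\zeta[x,\cdot,\dots,\cdot]$. Hence, at a contact point $\pm x^{\otimes p}$ with $|P_Ux|\le\delta'$,
\[
 \pm g(x)\ge(1-3\delta'-o_P(1))R,\qquad\|H(\eta,x)-H(g,x)\|\le(3p\delta'+o_P(1))R.
\]
On matrices $H\succeq c_0RI$, a perturbation of norm $tR$ changes $\tr H^{-1}$ by $O(tn/R)=O(tR)$. We apply Proposition~\ref{prop:land} with $\varepsilon/2$. For $\delta'$ small enough, w.h.p.\ all these contact points are selected. The others have weight $o_P(1)$ by Lemma~\ref{lem:spread}.

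If $m=O(n)$, then $h(\zeta_1)\le|\zeta_1|=o_P(R)$, and we can take $U=\{0\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tensor}.}
Let $m\ge2$. We apply the previous lemmas to the problem with $m-1$ measurements. A selected atom satisfies $H^{-1}\preceq P_{\mathcal T_x}/(c_0h)$, and $h^2$ is of order $n$. Whatever the subspace $L$ in~\eqref{eq:hat}, Lemmas~\ref{lem:spread} and~\ref{lem:beta} therefore give
\begin{equation}\label{eq:T}
 \tau_p-\varepsilon-o_P(1)\le T\le\tau_p+\varepsilon .
\end{equation}
In addition, $m|u|^2/h^2=o_P(1)$ by Lemma~\ref{lem:round}.

(1) By Lemma~\ref{lem:remove} and~\eqref{eq:T},
\[
 \EE[j/m]\ge\tau_p-\varepsilon-o(1),\qquad\EE[(j/m)^2]\le(\tau_p+\varepsilon)^2+o(1).
\]
Hence $\EE(j/m-\tau_p)^2\le5\varepsilon+o(1)$. Lemma~\ref{lem:stein}, with $r_0=R/2$, gives $\EE\Delta=o(m)$. Since $k$ and $k_{\max}$ do not depend on $\varepsilon$, the claim follows from~\eqref{eq:sandwich}.

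(2) W.h.p.\ all the contact points are selected, so $F(\eta)$ is a polytope, of dimension $k-1$. By~\eqref{eq:KR}, the law of $u$ given $\eta$ has a density on $F(\eta)$. Almost surely, $u$ is therefore not in the convex hull of fewer than $k$ vertices.

(3) When all the contact points are selected, $X$ is the identity and $j=m-k$. We use~\eqref{eq:rec} with $\chi=\mathbf 1_{\{l\}}$ and let $\varepsilon\to0$. With $\PP_m$ denoting the law for $m$ measurements,
\[
 (m-l)\,\PP_m(k=l)=(m-1)\,\tau_p\,\PP_{m-1}(k=l)+o(1)\qquad(1\le l<m).
\]
The numbers $\binom{m-1}{l-1}\theta_p^{l-1}\tau_p^{m-l}$ satisfy the same recursion and add up to one. Since $\PP_1(k=1)=1$, induction on $m$ shows that they are the limits of $\PP_m(k=l)$. We conclude with (2).

(4) If $k_{\min}\le\Lambda m/n$, let $U$ be the span of the vectors $x$ in a shortest decomposition $\mu$. Then $\int|P_Ux|^2\dd\mu=1$. By Lemma~\ref{lem:spread}, this has vanishing probability. \qed

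\section{Conclusion}
For Gaussian measurements and data fixed in advance, the loss in the representer theorem is bounded in terms of the curvature of the certificate at the atoms. In the regimes studied here, this loss is negligible for spikes, and it is the explicit fraction $1-\theta_p$ for tensors. In both cases the parameter count is wrong.

Three questions are left open. For $n\ll m\ll n^2$ we determine the dimension of the face, but for the nuclear rank we only prove the lower bound (4) and the upper bound $k_{\min}\le k$. We do not treat $m$ of order $n^2$ or larger. We do not treat data correlated with $\Phi$ either, such as noisy measurements of a sparse signal.

\appendix
\section{Proof of Proposition~\ref{prop:land}}\label{sec:app}

Let $\alpha=\sqrt{(p-1)/p}$, let $\varsigma$ be the semicircle law on $[-2,2]$, and set
\[
 \Theta(E)=\frac{1+\log(p-1)-E^2}2+\int\log\Big|\frac E\alpha-t\Big|\dd\varsigma(t).
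\]
This function is positive at $2\alpha$, decreases on $[2\alpha,\infty)$, and has a unique zero $E_*$ there. Let $\mathcal X_E$ be the set of critical points of $g$ on $\Sph^{n-1}$ with $g(x)>E\sqrt n$. We use the following results of Auffinger, Ben Arous and \v Cern\'y~\cite{ABC} and of Subag~\cite{Subag}, valid for $p\ge3$ and $2\alpha<E<E_*$.
\begin{enumerate}
\item[(S1)] $\max g/\sqrt n\to E_*$ in probability.
\item[(S2)] $\EE|\mathcal X_E|=e^{n\Theta(E)+o(n)}$, and $|\mathcal X_E|/\EE|\mathcal X_E|\to1$ in probability.
\item[(S3)] For each $\varepsilon>0$ there is $c>0$ such that, for large $n$, the expected number of pairs in $\mathcal X_E$ with $\varepsilon\le|\ip x{x'}|<1$ is at most $e^{-cn}(\EE|\mathcal X_E|)^2$.
\end{enumerate}

\subsection*{The constants.}
Write $E/\alpha=s+1/s$ with $0<s\le1$. The logarithmic potential of $\varsigma$ at this point is $s^2/2-\log s$, and its Stieltjes transform is $s$. Setting $1+z=(p-1)/s^2$, we find
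\[
 E=\frac{p+z}{\sqrt{p(1+z)}},\quad 2\Theta(E)=\log(1+z)-\frac{z(p+z)}{p(1+z)},\quad\frac1E\int\frac{\dd\varsigma(t)}{E-\alpha t}=\frac p{p+z}.
\]
The equation in~\eqref{eq:theta} has only one positive root: the difference of its two sides has a double zero at $0$, and its second derivative changes sign once. Hence $E_*=E_0$, and the last quantity above equals $\tau_p$ at $E_0$. The convergence of $h(g)/R$ and \eqref{A1} follow from (S1) and concentration.

\subsection*{Proof of \eqref{A2}.}
We use many orthogonal near-maximizers, an idea which also appears in~\cite{HS}. Fix $E\in(2\alpha,E_0)$ and a small $\varepsilon>0$. By (S2) and (S3), w.h.p.\ the proportion of ordered pairs in $\mathcal X_E$ with $|\ip x{x'}|\ge\varepsilon^2/8$ is at most $e^{-cn}$, for some $c>0$.

Let $l=o(n)$. On this event, for large $n$, every subspace $U$ of dimension at most $l$ satisfies $|P_Ux|\le\varepsilon$ for some $x\in\mathcal X_E$. Indeed, suppose not, and cut the unit ball of $U$ into $e^{o(n)}$ pieces of diameter at most $\varepsilon/2$. One piece contains the projections of a proportion $e^{-o(n)}$ of $\mathcal X_E$. The mean of those points has squared norm at least $\varepsilon^2/4$. But this squared norm is the mean of their inner products, which is at most $\varepsilon^2/8+e^{-cn+o(n)}$. This is a contradiction.

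Projecting such an $x$ onto $U^\perp$ and normalizing changes $g(x)$ by at most $2p\varepsilon h(g)$. By induction we obtain orthonormal vectors $x_1,\dots,x_l$ with $g(x_i)\ge E\sqrt n-2p\varepsilon h(g)$. The tensor $w=l^{-1}\sum x_i^{\otimes p}$ belongs to $K$ and has norm $l^{-1/2}$. Choosing $m/n\ll l\ll n$ gives $\sqrt m|w|=o(R)$. Letting $\varepsilon\to0$ and $E\to E_0$ proves~\eqref{A2}.

\subsection*{Proof of \eqref{eq:land}.}
At a fixed $x$, we have $H(g,x)=g(x)I-\alpha\sqrt n\,W$, where $W$ is a GOE matrix of size $n-1$ with off-diagonal variance $1/n$. The value $g(x)$, the spherical gradient and $W$ are independent.

Given $\varepsilon'>0$, call $(x,W)$ atypical if $|P_Ux|\ge\varepsilon'$, or $\|W\|\ge2+\varepsilon'$, or the spectral measure of $W$ is at bounded Lipschitz distance at least $\varepsilon'$ from $\varsigma$. For $x$ uniform and $W$ a GOE matrix, this has probability at most $e^{-cn}$, with $c=c(\varepsilon')>0$. By the Kac--Rice formula, as in~\cite{ABC}, the expected number of atypical critical points with $|g(x)-R|\le\delta R$ is
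\[
 e^{o(n)}\int_{(1-\delta)E_0}^{(1+\delta)E_0}e^{\frac n2(1+\log(p-1)-E^2)}\ \EE\Big[\big|\det(\tfrac E\alpha I-W)\big|\,\mathbf 1_{\text{atypical}}\Big]\dd E.
\]
Bound $\log|E/\alpha-t|$ from above by a Lipschitz function which agrees with it on $[-2,2]$. Gaussian concentration then gives
\[
 \EE\det(\tfrac E\alpha I-W)^2\le\exp\Big(2n\int\log|\tfrac E\alpha-t|\dd\varsigma(t)+o(n)\Big),
\]
uniformly for $E$ near $E_0$. By the Cauchy--Schwarz inequality, the expected number above is at most $\exp(n\Theta((1-\delta)E_0)-cn/2+o(n))$. It tends to zero if $\delta$ is small enough.

Set $c_0=(1-2\alpha/E_0)/4$, and choose first $\varepsilon'$ and then $\delta$ small. W.h.p.\ we have $h(g)\le(1+\delta)R$, and all the critical points with $g\ge(1-\delta)R$ satisfy~\eqref{eq:land}, with $3c_0$ and $\varepsilon/2$ in place of $2c_0$ and $\varepsilon$.

Now let $x$ be any point with $g(x)\ge(1-\delta)R$. Its connected component in $\{g\ge(1-\delta)R\}$ contains a local maximum $x_*$ of $g$. Along a unit-speed geodesic from $x_*$, the function $g$ is a trigonometric polynomial of degree at most $p$, so its third derivative is at most $p^3h(g)$. At distance $t$ from $x_*$, therefore,
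\[
 g\le(1+\delta)R-c_0Rt^2+p^3Rt^3 .
\]
This is less than $(1-\delta)R$ for $t=2\sqrt{\delta/c_0}$ and small $\delta$. Hence $|x-x_*|=O(\sqrt\delta)$. After rotating $x^\perp$ onto $x_*^\perp$, the operators $H(g,x)$ and $H(g,x_*)$ differ by $O(\sqrt\delta R)$ in norm, and the traces of their inverses differ by $O(\sqrt\delta R)$. Taking $\delta$ small enough proves~\eqref{eq:land}. \qed

\begin{thebibliography}{CRPW12}

\bibitem[AB15]{AB} D.~Amelunxen and P.~B\"urgisser. Intrinsic volumes of symmetric cones and applications in convex programming. \emph{Math. Program.} 149, 2015.

\bibitem[AB\v C13]{ABC} A.~Auffinger, G.~Ben Arous, and J.~\v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.} 66, 2013.

\bibitem[AW09]{AW} J.-M.~Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem[Ban38]{Banach} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7, 1938.

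\bibitem[Bar95]{Barvinok} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.} 13, 1995.

\bibitem[BCR98]{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[BDL11]{BDL} J.~Bolte, A.~Daniilidis, and A.~S.~Lewis. Generic optimality conditions for semialgebraic convex programs. \emph{Math. Oper. Res.} 36, 2011.

\bibitem[BCD+19]{Boyer} C.~Boyer, A.~Chambolle, Y.~De Castro, V.~Duval, F.~de Gournay, and P.~Weiss. On representer theorems and convex regularization. \emph{SIAM J. Optim.} 29, 2019.

\bibitem[BC20]{BC} K.~Bredies and M.~Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. \emph{Calc. Var. Partial Differential Equations} 59, 2020.

\bibitem[CRPW12]{CRPW} V.~Chandrasekaran, B.~Recht, P.~Parrilo, and A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.

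\bibitem[Con20]{Condat} L.~Condat. Atomic norm minimization for decomposition into complex exponentials and optimal transport in Fourier domain. \emph{J. Approx. Theory} 258, 2020.

\bibitem[dDK19]{dDK} P.~J.~di Dio and M.~Kummer. The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions. arXiv:1903.00598.

\bibitem[Duv19]{Duval} V.~Duval. An epigraphical approach to the representer theorem. arXiv:1912.13224.

\bibitem[FJ75]{FJ} S.~D.~Fisher and J.~W.~Jerome. Spline solutions to $L^1$ extremal problems in one and several variables. \emph{J. Approx. Theory} 13, 1975.

\bibitem[FL18]{FL} S.~Friedland and L.-H.~Lim. Nuclear norm of higher-order tensors. \emph{Math. Comp.} 87, 2018.

\bibitem[Gor85]{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.

\bibitem[HS23]{HS} B.~Huang and M.~Sellke. A constructive proof of the spherical Parisi formula. Preprint, 2023.

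\bibitem[Led01]{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.

\bibitem[Pat98]{Pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.} 23, 1998.

\bibitem[PP19]{PP} C.~Poon and G.~Peyr\'e. Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577.

\bibitem[Roy14]{Royen} T.~Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 2014.

\bibitem[Sub17]{Subag} E.~Subag. The complexity of spherical $p$-spin models: a second moment approach. \emph{Ann. Probab.} 45, 2017.

\bibitem[TOH15]{TOH} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{Proc. COLT}, 2015.

\bibitem[Tsi86]{Tsirelson} B.~S.~Tsirelson. A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location, II and III. \emph{Theory Probab. Appl.} 30, 820--828, and 31, 470--483, 1986.

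\end{thebibliography}

\end{document}
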